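# A short proof of the polynomial-size extended formulation for the multilinear polytope of beta-acyclic hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Khajavirad proved that the multilinear polytope of a $\beta$-acyclic hypergraph $(V,E)$ of rank $r$ has an extended formulation with at most $(r-2)|V|$ extended variables and $(3r-4)|V|+4|E|$ inequalities. We give a short proof of this theorem, in which a feasible point is written as a convex combination of binary points by tossing one biased coin per node. No result from polyhedral theory is used. The proof recovers their explicit system and shows that $2r|V|$ inequalities suffice.

## 1 Introduction

In binary polynomial optimization one maximizes a polynomial over the vertices of the unit cube. Following [8], the nonlinear monomials are recorded in a *hypergraph* $G=(V,E)$, whose *edges* $e\in E$ are subsets of the finite *node* set $V$ with $|e|\ge 2$. The largest size $r\ge2$ of an edge is the *rank* of $G$. We identify each node $v$ with the set $\{v\}$, so that $V\cup E$ is a family of sets and the problem reads

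$$
\max\Big\{\sum_{e\in V\cup E}c_e\prod_{v\in e}z_v \;:\; z\in\{0,1\}^V\Big\}. \tag{BP}
$$

Once every monomial has its own variable, (BP) becomes a linear program over the *multilinear polytope*

$$
\mathrm{MP}_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E} \;:\; z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.
$$

An *extended formulation* of $\mathrm{MP}_G$ is a linear system, possibly with additional *extended variables*, whose solution set projects onto $\mathrm{MP}_G$.

### 1.1 The multilinear polytope of acyclic hypergraphs

Padberg [15] described $\mathrm{MP}_G$ for acyclic graphs. Descriptions were later found for Berge-acyclic hypergraphs [5, 9], for $\gamma$-acyclic hypergraphs [9], and for kite-free $\beta$-acyclic hypergraphs [10]. In [7], Del Pia and Di Gregorio solve (BP) in strongly polynomial time on all $\beta$-acyclic hypergraphs, and show that it is NP-hard on the larger class of $\alpha$-acyclic ones.

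In [11], Del Pia and Khajavirad construct a polynomial-size extended formulation for all $\beta$-acyclic hypergraphs. Their proof, surveyed in [13], has three parts. A decomposition theorem first splits off a so-called pointed hypergraph. The polytope of this piece is then computed from the description for $\gamma$-acyclic hypergraphs, using disjunctive programming [1] and Fourier–Motzkin elimination. Finally, further inductions show that several of the resulting families of inequalities are redundant.

We know of two other routes to a formulation of polynomial size, both designed for more general problems. In [12], the same authors extend the decomposition theorem and the analysis of pointed hypergraphs to signed hypergraphs. In [6], Capelli, Del Pia and Di Gregorio encode the binary points by a CNF formula, compile it into a decomposable circuit, and derive a linear system from the circuit.

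### 1.2 Our contribution

We give a direct proof of the main theorem of [11], with a smaller number of inequalities. A *$\beta$-cycle* consists of distinct edges $e_1,\dots,e_t$ and distinct nodes $u_1,\dots,u_t$, with $t\ge3$, such that among these edges each $u_i$ lies exactly in $e_{i-1}$ and $e_i$ (indices modulo $t$). A hypergraph without $\beta$-cycles is *$\beta$-acyclic*.

**Theorem 1.** *If $G=(V,E)$ is $\beta$-acyclic and has rank $r$, then $\mathrm{MP}_G$ has an extended formulation with at most $(r-2)|V|$ extended variables and at most*

$$
\min\big\{2r|V|,\ (2r-2)|V|+2|E|\big\}\ \le\ (3r-4)|V|+4|E|
$$

*inequalities. Each inequality involves at most four variables, and all coefficients and right-hand sides are $0,\pm1$. In particular, the formulation has polynomial size.*

The system is given in Theorem 5. Proposition 1 shows that the explicit system of [11] defines the same polytope.

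A node $v$ is a *nest point* of $G$ if the edges containing $v$ form a chain under inclusion. The hypergraph $G-v$ has node set $V\setminus\{v\}$, and its edges are the sets $e\setminus\{v\}$, $e\in E$, of size at least two. Distinct nodes $v_1,\dots,v_s$ form a *nest point sequence* if each $v_i$ is a nest point of $G-v_1-\dots-v_{i-1}$. The only outside result we use is the following classical characterization, from which the earlier proofs also start.

**Theorem 2** ([14]; see also [4])**.** *A hypergraph is $\beta$-acyclic if and only if it has a nest point sequence containing all of its nodes.*

As in [11], a shorter nest point sequence still gives a partial description. The next statement is Theorem 3 of [11], with $2rs$ in place of $|V|+2|E|+4rs$.

**Theorem 3.** *Let $v_1,\dots,v_s$ be a nest point sequence of a hypergraph $G$ of rank $r$. Adding at most $2rs$ inequalities to a description of $\mathrm{MP}_{G-v_1-\dots-v_s}$ gives an extended formulation of $\mathrm{MP}_G$ with at most $(r-2)s$ extended variables.*

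Several ingredients come from earlier work. The induction on nest points, the extended variables and, up to nonnegativity constraints, the inequalities are those of [11]. So is the grouping of binary points by how much of a chain they contain, which is used there to glue two convex combinations in the proof of Theorem 4. Related groupings underlie the elimination algorithms of [3, 7]. Building a convex combination from conditional probabilities is standard for problems of bounded treewidth [2, 17]; see also [18] for convex hull proofs that construct a measure.

What is new is that one of the two convex combinations glued in [11] is never needed. Given a distribution on the remaining nodes, the inequalities themselves specify the conditional probability of setting the nest point to one. The decomposition theorem, the polytope of pointed hypergraphs, and the redundant inequalities it creates all drop out of the proof.

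**Outline.** Section 2 determines how the multilinear polytope changes when a nest point is attached. Section 3 iterates this step to prove Theorems 3 and 1. Section 4 derives the system of [11].

## 2 Attaching a nest point

The binary points defining $\mathrm{MP}_G$ correspond to the sets $X\subseteq V$, with $z_e=1$ exactly when $e\subseteq X$. A convex combination of these points is a probability distribution on such sets. Hence $z\in\mathrm{MP}_G$ if and only if some random set $X\subseteq V$ satisfies

$$
\Pr[e\subseteq X]=z_e\qquad\forall e\in V\cup E .
$$

In this case we say that $X$ *realizes* $z$.

**Theorem 4.** *Let $H=(W,F)$ be a hypergraph, and let $\emptyset=p_0\subset p_1\subset\dots\subset p_k$, where $k\ge0$ and $p_1,\dots,p_k\in W\cup F$. Let $v\notin W$, put $e_j:=p_j\cup\{v\}$, and let $H^+$ arise from $H$ by adding the node $e_0=\{v\}$ and the edges $e_1,\dots,e_k$. Then $z\in\mathrm{MP}_{H^+}$ if and only if the restriction of $z$ to $W\cup F$ lies in $\mathrm{MP}_H$ and*

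$$
0\ \le\ z_{e_j}-z_{e_{j+1}}\ \le\ z_{p_j}-z_{p_{j+1}}\qquad\forall j\in\{0,\dots,k\}, \tag{1}
$$

*where $z_{p_0}:=1$ and $z_{e_{k+1}}:=z_{p_{k+1}}:=0$.*

*Proof.* For a set $X$, let $\ell(X)$ be the largest $j\in\{0,\dots,k\}$ with $p_j\subseteq X$. Since the sets $p_j$ form a chain,

$$
p_j\subseteq X\iff \ell(X)\ge j,\qquad\qquad e_j\subseteq X\iff \ell(X)\ge j\ \text{ and }\ v\in X. \tag{2}
$$

Suppose that $X$ realizes $z$. Then $X\setminus\{v\}$ realizes the restriction of $z$, and (2) gives

$$
z_{e_j}-z_{e_{j+1}}=\Pr[\ell(X)=j,\ v\in X],\qquad z_{p_j}-z_{p_{j+1}}=\Pr[\ell(X)=j].
$$

Thus (1) holds.

Conversely, suppose that (1) holds and that $Y\subseteq W$ realizes the restriction of $z$. By (2), we have $\Pr[\ell(Y)=j]=z_{p_j}-z_{p_{j+1}}$. So by (1) there are $q_0,\dots,q_k\in[0,1]$ with

$$
z_{e_j}-z_{e_{j+1}}=q_j\Pr[\ell(Y)=j].
$$

Draw $Y$, and then let $X:=Y\cup\{v\}$ with probability $q_{\ell(Y)}$ and $X:=Y$ otherwise. For $e\in W\cup F$ we have $\Pr[e\subseteq X]=\Pr[e\subseteq Y]=z_e$. Since $\ell(X)=\ell(Y)$, it follows from (2) that

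$$
\Pr[e_j\subseteq X]=\sum_{t=j}^k q_t\Pr[\ell(Y)=t]=\sum_{t=j}^k\big(z_{e_t}-z_{e_{t+1}}\big)=z_{e_j}
$$

for $j=0,\dots,k$. Hence $X$ realizes $z$. $\square$

We call (1) the *inequalities of the chain* $e_0\subset\dots\subset e_k$. There are two for each member of the chain. In the language of Sherali and Adams [16], they are the linearized products of $z_{p_j}-z_{p_{j+1}}\ge0$ with $z_v$ and with $1-z_v$.

**Example 1.** Attach the node $1$ along $p_1=\{2\}$ and $p_2=\{2,3\}$. Then (1) reads

$$
0\le z_1-z_{12}\le 1-z_2,\qquad 0\le z_{12}-z_{123}\le z_2-z_{23},\qquad 0\le z_{123}\le z_{23}.
$$

The right-hand sides are the probabilities of the three cases $2\notin X$; $2\in X$ and $3\notin X$; and $2,3\in X$. Each middle term is the probability that the same case occurs together with $1\in X$.

## 3 Extended formulations from nest point sequences

Let $v_1,\dots,v_s$ be a nest point sequence of $G$. Put $G_0:=G$ and $G_i:=G_{i-1}-v_i$. Let $C_i$ consist of $\{v_i\}$ and the edges of $G_{i-1}$ that contain $v_i$. This is a chain, because $v_i$ is a nest point of $G_{i-1}$. Our variables are indexed by the nodes and edges of

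$$
G'=(V,E'):=G_0\cup G_1\cup\dots\cup G_s,
$$

which is called the *expansion* of $G$ in [11]. As $G'$ has the same nodes as $G$ and $E\subseteq E'$, every description of $\mathrm{MP}_{G'}$ is an extended formulation of $\mathrm{MP}_G$.

**Theorem 5.** *The polytope $\mathrm{MP}_{G'}$ is defined by a description of $\mathrm{MP}_{G_s}$ together with the inequalities of the chains $C_1,\dots,C_s$.*

*Proof.* Let $H_i:=G_i\cup\dots\cup G_s$, so that $H_s=G_s$ and $H_0=G'$. A node or edge of $G_{i-1}$ belongs to $C_i$ if it contains $v_i$, and to $G_i$ otherwise. Hence $H_{i-1}$ arises from $H_i$ by adding the members of $C_i$. Moreover, $v_i$ is not a node of $H_i$, and for each edge $e\in C_i$ the set $e\setminus\{v_i\}$ is a node or an edge of $G_i$, hence of $H_i$. The claim follows by applying Theorem 4 with $H=H_i$ and $H^+=H_{i-1}$, for $i=s,\dots,1$. $\square$

It remains to count.

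*Proof of Theorem 3.* The members of $C_i$ have distinct sizes in $\{1,\dots,r\}$, so Theorem 5 adds $2\sum_i|C_i|\le 2rs$ inequalities. An edge of $G_i$ that is not an edge of $G_{i-1}$ has the form $e\setminus\{v_i\}$ with $e\in C_i$ and $3\le|e|\le r$. There are at most $r-2$ of these for each $i$, and therefore $|E'\setminus E|\le(r-2)s$. $\square$

*Proof of Theorem 1.* By Theorem 2 we may take $s=|V|$. Then $G_s$ has no nodes, so the inequalities of the chains alone define $\mathrm{MP}_{G'}$. By the preceding count, there are at most $2r|V|$ inequalities and at most $(r-2)|V|$ extended variables. The chains now partition $V\cup E'$, so the number of inequalities is exactly

$$
2(|V|+|E'|)\ \le\ (2r-2)|V|+2|E|\ \le\ (3r-4)|V|+4|E|,
$$

where the last step uses $r\ge2$. The claims on the coefficients can be read off from (1). $\square$

## 4 The system of Del Pia and Khajavirad

The main theorem of [11] names a particular system, given in Theorem 7 of that paper. We check that this system also follows from Theorem 5.

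Keep the notation of Section 3, with $s=|V|$. For $e\in E'$, let $v(e)$ be the first node of $e$ in the nest point sequence, and put $p(e):=e\setminus\{v(e)\}$. Thus $e\in C_i$ exactly when $v(e)=v_i$, and $p(e)\in V\cup E'$. Let $M$ be the set of edges $e\in E'$ that strictly contain an edge of $G'$ through $v(e)$. Any such smaller edge also has first node $v(e)$, so it lies in the same chain as $e$. For $e\in M$, let $f(e)$ be the largest of these smaller edges. Finally, let $\bar E$ be the set of inclusion-maximal edges of $G'$.

**Proposition 1.** *The polytope $\mathrm{MP}_{G'}$ is defined by the following system of at most $(3r-4)|V|+4|E|$ inequalities:*

$$
\begin{aligned}
&0\le z_u\le1 &&\forall u\in V, &&\qquad\text{(a)}\\
&z_e\ge0 &&\forall e\in\bar E, &&\qquad\text{(b)}\\
&z_e\le z_{p(e)} &&\forall e\in E', &&\qquad\text{(c)}\\
&0\le z_{f(e)}-z_e\le z_{p(f(e))}-z_{p(e)} &&\forall e\in M, &&\qquad\text{(d)}\\
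&0\le z_{v(e)}-z_e\le 1-z_{p(e)} &&\forall e\in E'\setminus M. &&\qquad\text{(e)}
\end{aligned}
$$

*Proof.* Consider one of the chains, say $e_0\subset\dots\subset e_k$. An edge $e_j$ lies in $M$ exactly when $j\ge2$, and then $f(e_j)=e_{j-1}$. So (d) and (e) are precisely the inequalities (1) with $j<k$, taken over all chains. As (a)–(c) hold at every binary point of $\mathrm{MP}_{G'}$, the whole system is valid.

By Theorem 5, it remains to derive (1) for $j=k$, namely $0\le z_{e_k}\le z_{p_k}$. If $k=0$, this is (a). If $k\ge1$, the upper bound is (c). For the lower bound, choose $g\in\bar E$ containing $e_k$. Apply $p$ to $g$ until the first node is $v(e_k)$, and call the result $g'$. Every set met on the way contains $e_k$ and is therefore an edge, so $0\le z_g\le z_{g'}$ by (b) and (c). But $g'$ contains $e_k$ and lies in the chain whose largest member is $e_k$. Hence $g'=e_k$, and $z_{e_k}\ge0$.

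The system has $2|V|+|\bar E|+3|E'|$ inequalities. Every edge of $G'$ is contained in an edge of $G$, so $\bar E\subseteq E$. Together with $|E'|\le|E|+(r-2)|V|$, this gives the stated bound. $\square$
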